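Claude

*Autonomous unpublished manuscript*

MSC 47J20, 49J40, 47H05, 03C64

# THE EXACT LAST-ITERATE EXPONENT 3/4 FOR THE EXTRAGRADIENT ALGORITHM WITH $C^\infty$ OPERATORS MONOTONE ON TAME SETS IN $\mathbb R^d$

**Abstract.** We consider a fixed solvable variational inequality in $\mathbb R^d$ whose operator is of class $C^k$, $k\ge2$, and is monotone and $L$-Lipschitz on the feasible set. This closed convex set is assumed tame: it is semialgebraic, or definable in an o-minimal structure, and may be cut by finitely many $C^\infty$ convex inequalities with a Slater point. For every constant step in $(0,1/L)$, the natural residual at the last iterate of the extragradient algorithm is proved to be $O(N^{-\theta})$ for all $\theta<\frac34-\frac1{2k}$, with a constant depending on the problem. The previous bound for this class was $o(N^{-1/2})$. For $C^\infty$ operators the exponent $3/4$ cannot be increased, even on a polytope in $\mathbb R^4$. For $C^2$ operators the exponent $1/2$ cannot be increased.

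**Keywords:** variational inequality, monotone operator, extragradient algorithm, descent property, o-minimal structure, rate of convergence.

## 1. Introduction

Convex programs, convex-concave games and many equilibrium models can be written as monotone variational inequalities [1]. The extragradient algorithm of Korpelevich [2] is one of the basic methods for solving them. On a bounded set, its averaged iterates have gap $O(1/N)$ [3].

The last iterate took longer to understand. The residual estimate $O(N^{-1/2})$ was proved in [4] for equations with a Lipschitz Jacobian, in [5] for Lipschitz equations, and in [6] for constrained problems. Kovalenko and Goncharenko [7] and Upadhyaya, Latafat and Giselsson [8] gave a descent inequality that holds for all steps in $(0,1/L)$ and does not involve a solution. It yields the rate $o(N^{-1/2})$ [8]. To our knowledge, this is the best general estimate; see the overview in [9].

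The exponent $1/2$ is regarded as final because of the lower bound in [4]. However, that bound uses a different operator for each $N$, so it does not say how the algorithm converges on one given problem. In infinite dimension, the exponent $1/2$ is optimal for averaged nonexpansive iterations even on fixed problems [10]. In finite dimension, further rates are known under error bounds: linear ones [11], and sublinear ones whose exponents depend on the data [12].

The aim of this work is to find the true exponent for a fixed smooth finite-dimensional problem, without an error bound. The operator is assumed monotone only on the feasible set. That set is assumed tame, which allows polyhedra, balls, second-order and semidefinite cones, and smooth convex constraints with a Slater point. For $C^\infty$ operators the exponent in this class is exactly $3/4$ (Theorems 2 and 4). Three continuous derivatives already give an exponent above $1/2$, and two do not (Theorem 5). The upper bound extends to averaged iterations built from smooth and definable maps (Theorem 3).

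The proof has two parts. The descent inequality of [7, 8] shows that, near time $N$, the trajectory needs about $\sqrt N$ steps to turn. A trajectory with speed $v$ therefore makes loops of radius at least about $v\sqrt N$. We then show that, for $C^\infty$ operators and tame sets, radius times speed is at most $N^{-1+\varepsilon}$ (Theorem 1). Together these facts give the exponent $3/4$.

We use the Fitzpatrick function [13], the Littlewood–Paley decomposition [14] and o-minimality [15]. The last of these is familiar from the analysis of descent methods in minimization [16]. The examples follow the classical gliding hump scheme. A lower bound of the same type for accelerated minimization is given in [17].

## 2. Preliminaries and problem statement

Let $C\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $|\cdot|$ be the Euclidean norm. We study the problem

$$\text{find } x\in C:\quad \langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$

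Fix an o-minimal structure on the real field. The word *definable* refers to this structure, and the reader may take it to mean *semialgebraic*. We need three standard facts [15].

- **(D1)** Sets described by first-order formulas in definable data are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** A definable function on $(0,t_0)$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. It is $C^1$ for small $t$, and its derivative is definable.

Our assumptions are as follows.

- **(A1)** The set $C$ is *tame*, that is, $C=\{x\in C_0: h_i(x)\le0,\ i=1,\dots,m\}$ with $m\ge0$. Here $C_0$ is closed, convex and definable, the $h_i\in C^\infty(\mathbb R^d)$ are convex, and some $\hat x\in C_0$ satisfies $h_i(\hat x)<0$ for all $i$.
- **(A2)** The operator $A$ is of class $C^k$, for an integer $k\ge2$, on an open set containing $C$. It is monotone and $L$-Lipschitz on $C$.
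- **(A3)** Problem (1) has a solution.

For example, the Lagrangian of a smooth convex program generates an operator that is, in general, monotone only where the multipliers are nonnegative. This is why (A2) asks for monotonicity on $C$ alone.

For $x_0\in C$ and $\lambda\in(0,1/L)$, the extragradient algorithm and its natural residual are

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad r_n=\frac{|x_n-y_n|}{\lambda}. \tag{2}$$

If $C=\mathbb R^d$, then $r_n=|Ax_n|$.

In all proofs we replace $A$ by $\lambda A$, so that $\lambda=1$ and $L<1$, and we place a solution at the origin. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the problem, on $x_0$ and on fixed parameters.

The classical estimate [1, 2] states that, for every $p\in C$,

$$|x_{n+1}-p|^2\le|x_n-p|^2-2\langle Ay_n,y_n-p\rangle-(1-L^2)r_n^2. \tag{3}$$

Put

$$W_n=|x_{n+1}-x_n|^2+|x_{n+1}-y_n|^2+2\langle Ax_n-Ay_n,x_n-x_{n+1}\rangle .$$

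The descent property ([7, Theorem 1 and Remark 1], [8, Proposition 2.1 and Theorem 2.2]) states that

$$W_{n+1}\le W_n-(1-L^2)|x_{n+1}-y_n|^2,\qquad W_n\ge(1-L)|x_{n+1}-x_n|^2. \tag{4}$$

Since $|x_{n+1}-y_n|\le Lr_n$, we have $r_n\asymp|x_{n+1}-x_n|\asymp\sqrt{W_n}$. By (3), the sequence $(x_n)$ is bounded and $\sum W_n<\infty$. Hence (4) gives $W_n\lesssim1/(n+1)$. The question is how far this estimate can be improved under (A1)–(A3).

## 3. Exclusion of slow rotations for monotone operators

Call a map $\Phi$ *$k$-tame at $\zeta_0$* if there is a definable map $\tilde\Phi$ such that

$$|\Phi(\zeta)-\tilde\Phi(\zeta)|\lesssim|\zeta-\zeta_0|^k\quad\text{near }\zeta_0 .$$

Definable maps have this property. By Taylor's formula, so do $C^k$ maps.

Let $N_C$ be the normal cone operator. The operator $M=A+N_C$ is maximal monotone, so its resolvent $J=(I+M)^{-1}$ is defined everywhere and is firmly nonexpansive [1, 18].

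**Lemma 1.** *Let $C$ be tame and let $0$ solve (1). Let $A$ be monotone and continuous on $C$, Lipschitz on a neighborhood of $0$, and $k$-tame at $0$. Then $J$ is $k$-tame at $0$.*

*Proof.* We first show that $P_C$ is $k$-tame at every point $\zeta_0$. Put $p_0=P_C\zeta_0$ and $\tau=|\zeta-\zeta_0|$. Let $\tilde h_i$ be the Taylor polynomial of $h_i$ of degree $2k$ at $p_0$. For a large constant $c$ and small $\tau$, the compact set

$$\{x\in C_0:\ |x-p_0|\le\tau,\ \ \tilde h_i(x)\le c\tau^{2k}\ \ \forall i\}$$

contains $P_C\zeta$. By (D2), we can choose definably a point $\tilde P\zeta$ of this set nearest to $\zeta$. Then $h_i(\tilde P\zeta)\lesssim\tau^{2k}$. Moving $\tilde P\zeta$ by $O(\tau^{2k})$ towards $\hat x$ gives a point $x'\in C$ with $|x'-\zeta|\le|P_C\zeta-\zeta|+O(\tau^{2k})$. Therefore

$$|x'-P_C\zeta|^2\le|x'-\zeta|^2-|P_C\zeta-\zeta|^2\lesssim\tau^{2k},$$

and $|\tilde P\zeta-P_C\zeta|\lesssim\tau^k$.

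Now take this $\tilde P$ for $\zeta_0=-A0$, and a definable approximation $\tilde A$ of $A$ at $0$. For small $\zeta$ and $|x|\le|\zeta|$,

$$|\tilde P(\zeta-\tilde Ax)-P_C(\zeta-Ax)|\lesssim|\zeta|^k .$$

Since $J\zeta=P_C(\zeta-AJ\zeta)$ and $|J\zeta|\le|\zeta|$, the set

$$\{x:\ |x|\le|\zeta|,\ \ |x-\tilde P(\zeta-\tilde Ax)|\le c|\zeta|^k\}$$

contains $J\zeta$ if $c$ is large. Let $x=\tilde J\zeta$ be a definable selection from it, and put $x'=P_C(\zeta-Ax)$. Then $|x-x'|\lesssim|\zeta|^k$ and $x'=J(\zeta+Ax'-Ax)$. Thus $|x'-J\zeta|\le|Ax'-Ax|\lesssim|\zeta|^k$, and so $|\tilde J\zeta-J\zeta|\lesssim|\zeta|^k$. □

In the rest of this section, $M$ is any maximal monotone operator on $\mathbb R^d$ such that $0\in M0$ and the resolvent $J$ is $k$-tame at $0$. For $P=(x,u)$ and $P'=(x',u')$ in $\mathbb R^d\times\mathbb R^d$, put

$$q(P)=\langle x,u\rangle,\qquad [P,P']=\langle x,u'\rangle+\langle x',u\rangle .$$

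Then $q(P\pm P')=q(P)+q(P')\pm[P,P']$. The Fitzpatrick function [13]

$$F(P)=\sup_{G\in\operatorname{gph}M}\big([P,G]-q(G)\big)=q(P)-\inf_{G\in\operatorname{gph}M}q(P-G)$$

is convex and equals $q$ on $\operatorname{gph}M$. In particular, $F(0)=0$.

Fix $K\ge1$ and a rational $\varepsilon\in(0,\frac13)$. A *$(K,\varepsilon)$-rotation at level $\delta\in(0,1)$* consists of numbers $a,v>0$ and pairs $\bar P=(\bar x,\bar u)$, $Y_0=(X_0,U_0)$, $Y_1=(X_1,U_1)$ such that, for $i=0,1$,

$$F(\bar P\pm Y_i)\le\delta, \tag{5}$$

$$|\bar P\pm Y_i|\le K,\qquad|\bar u|\le\delta,\qquad|q(Y_i)|\le\delta, \tag{6}$$

$$|X_i|\le Ka,\qquad|U_i|\le Kv,\qquad\langle U_0,X_1\rangle\ge av, \tag{7}$$

$$a\le K,\qquad v\le\delta^{\varepsilon}a,\qquad av\ge\delta^{1-1/k-\varepsilon}. \tag{8}$$

The model is motion along a circle of radius $a$ with speed $v\ll a$, where $Y_0$ and $Y_1$ are a quarter of a turn apart.

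Suppose that such rotations exist at arbitrarily small levels. We show that approximate rotations then exist at all small levels, and that those at neighboring levels are incompatible.

**Passage to a definable family.** Let $\tilde J$ be a definable approximation of $J$. For small $t>0$ put

$$\tilde G(\zeta)=(\tilde J\zeta,\ \zeta-\tilde J\zeta),\qquad F_t(P)=\sup_{|\zeta|\le4Kt}\big([P,\tilde G(\zeta)]-q(\tilde G(\zeta))\big).$$

This function is definable in $(t,P)$, convex in $P$ and nondecreasing in $t$.

If $P=(x,u)$ and $\zeta=x+u$, then $P-\tilde G(\zeta)$ has the form $(h,-h)$, so $q(P-\tilde G(\zeta))\le0$. Also, for $|\zeta|\le 4Kt$, the point $\tilde G(\zeta)$ is within $O(t^k)$ of the point $(J\zeta,\zeta-J\zeta)\in\operatorname{gph}M$, whose norm is $O(t)$. These two observations give

$$q(P)\le F_t(P)\le F(P)+O(t^{k+1})\qquad\text{for }|P|\le2Kt. \tag{9}$$

Given a rotation at level $\delta$, put $t=\delta^{1/k}$. Convexity and $F(0)=0$ give $F(t(\bar P\pm Y_i))\le t^{k+1}$. By (9), there is a constant $c$ such that

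$$F_t\big(t(\bar P\pm Y_i)\big)\le ct^{k+1}. \tag{10}$$

Conditions (6)–(8) and (10), with $\delta=t^k$, are definable. They can be satisfied for arbitrarily small $t$, and hence, by (D1), for all small $t$. By (D2), they are satisfied by definable functions $a(t)$, $v(t)$, $\bar P(t)$, $Y_i(t)$.

**Comparison of two levels.** Let $s\in\{1,2\}$, and put

$$Q=\tfrac t2\big(\bar P(t)+s\bar P(st)\big),\qquad Z_\pm=\tfrac t2\big(Y_0(t)\pm sY_1(st)\big).$$

Each of the four points $Q\pm Z_+$, $Q\pm Z_-$ is the midpoint of a point $t(\bar P(t)\pm Y_0(t))$ and a point $st(\bar P(st)\pm Y_1(st))$. Its norm is at most $2Kt$. By (10), convexity and $F_t\le F_{st}$, the value of $F_t$ there is at most $O(t^{k+1})$. The left inequality in (9) now gives

$$q(Q)+q(Z_\pm)=\tfrac12\big(q(Q+Z_\pm)+q(Q-Z_\pm)\big)\lesssim t^{k+1}.$$

By (6), we have $q(Q)=O(t^{k+2})$ and

$$q(Z_\pm)=\pm\tfrac{st^2}4\,[Y_0(t),Y_1(st)]+O(t^{k+2}).$$

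Using both signs and then (8), we obtain

$$\big|[Y_0(t),Y_1(st)]\big|\lesssim t^{k-1}=o\big(a(t)v(t)\big). \tag{11}$$

**Passage to the limit.** By (7) and (D3), there are limits $X_i/a\to\xi_i$ and $U_i/v\to\eta_i$ as $t\downarrow0$, and $\langle\eta_0,\xi_1\rangle\ge1$.

By (D3), the functions $ta'/a$ and $tv'/v$ have limits $\alpha$ and $\beta$. By l'Hôpital's rule, these are also the limits of $\log a/\log t$ and $\log v/\log t$. From (8) we have $t^k/K\le v\le t^{k\varepsilon}a$ and $a\le K$. Hence $\alpha$ and $\beta$ are finite, and $\beta\ge\alpha+k\varepsilon$. Integrating the logarithmic derivatives over $[t,st]$ gives $a(st)/a(t)\to s^\alpha$ and $v(st)/v(t)\to s^\beta$.

Divide (11) by $a(t)v(t)$ and let $t\downarrow0$. This gives

$$s^\alpha\langle\eta_0,\xi_1\rangle+s^\beta\langle\xi_0,\eta_1\rangle=0,\qquad s=1,2 .$$

Since $\alpha\ne\beta$, it follows that $\langle\eta_0,\xi_1\rangle=0$, a contradiction. We have proved the following statement.

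**Theorem 1.** *Let $M$ be a maximal monotone operator on $\mathbb R^d$ with $0\in M0$, whose resolvent is $k$-tame at $0$ for an integer $k\ge2$. For every $K\ge1$ and every rational $\varepsilon\in(0,\frac13)$, the operator $M$ has no $(K,\varepsilon)$-rotations at sufficiently small levels.*

## 4. A last-iterate rate for smooth variational inequalities

Let $M$ be as in Theorem 1. Consider sequences with $u_n\in Mx_n$ for $n\ge1$, and put $p_n=x_{n-1}-x_n$ and $e_n=u_n-p_n$. Assume that, for some nonincreasing sequence $(R_n)$,

$$|x_n|\lesssim1,\qquad|p_n|\asymp R_n\lesssim n^{-1/2},\qquad\sum_{n\ge T}|e_n|^2\lesssim R_T^2\quad(T\ge1). \tag{12}$$

Under (A1)–(A3), the extragradient algorithm fits this scheme with

$$M=A+N_C,\qquad e_n=Ax_n-Ay_{n-1},\qquad R_n=\sqrt{W_{n-1}} .$$

Indeed, Lemma 1 applies to $M$, and $p_n-Ay_{n-1}\in N_C(x_n)$ gives $u_n\in Mx_n$. The last condition in (12) follows by summing (4).

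We shall deduce from (12) that

$$R_N\lesssim N^{-\theta}\quad\text{for every }\theta<\theta_k:=\tfrac34-\tfrac1{2k}. \tag{13}$$

**Two summation estimates.** Monotonicity gives $\langle u_n-u_{n+1},p_{n+1}\rangle\ge0$. Hence

$$|u_{n+1}|^2-|e_{n+1}|^2=2\langle u_{n+1},p_{n+1}\rangle-|p_{n+1}|^2\le|u_n|^2-|u_n-p_{n+1}|^2 .$$

Sum over $n\ge T$ and use $p_n-p_{n+1}=(u_n-p_{n+1})-e_n$. We obtain

$$\sum_{n\ge T}|p_n-p_{n+1}|^2\lesssim R_T^2. \tag{14}$$

Put $G_n=(x_n,u_n)$. We have

$$0\le2q(G_n)\le|x_{n-1}|^2-|x_n|^2+2|x_n||e_n| .$$

Together with (12) and the Cauchy–Schwarz inequality, this gives

$$\sum_{T<n<3T}|e_n|\lesssim1,\qquad\sum_{T<n<3T}q(G_n)\lesssim1. \tag{15}$$

**Localization in time.** For sequences on $\mathbb Z$, write $\|f\|=\sum_n|f_n|$ and $(\Delta f)_n=f_{n-1}-f_n$. For a large integer $T$ put

$$w_n=\frac1T\max\Big\{0,\ 1-\frac{|n-2T|}T\Big\},\qquad f_n=w_nx_n,\qquad g=\Delta f .$$

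Products with $w_n$ are zero outside $T<n<3T$. We have $\sum w_n=1$, $\|\Delta w\|\lesssim T^{-1}$ and $\|\Delta^2w\|\lesssim T^{-2}$. Moreover,

$$g_n=w_np_n+(\Delta w)_nx_{n-1},$$

$$(\Delta g)_n=w_n(p_{n-1}-p_n)+2(\Delta w)_np_{n-1}+(\Delta^2w)_nx_{n-2}.$$

From (12), (14) and (15) we get

$$\|g-wu\|\lesssim\frac1T,\qquad R_{3T}\lesssim\|g\|+\frac1T,\qquad\|\Delta g\|\lesssim\frac{R_T}{\sqrt T}+\frac1{T^2}. \tag{16}$$

For a real sequence $\varphi$ with $|\varphi_n|\le1$, put

$$\bar P=(\bar x,\bar u)=\tfrac12\sum w_nG_n,\qquad Y(\varphi)=\tfrac12\sum\varphi_nw_nG_n .$$

Since $\sum g_n=0$, estimate (16) gives $|\bar u|\lesssim1/T$. The points $\bar P\pm Y(\varphi)$ are convex combinations of $0$ and the $G_n$, with weight at most $w_n$ on $G_n$. They are therefore bounded, and (15) gives $F(\bar P\pm Y(\varphi))\lesssim1/T$.

Next, $q(G_n-G_m)\ge0$ and

$$\sum_{n,m}w_nw_m\,q(G_n-G_m)=2\sum_n w_nq(G_n)-8q(\bar P)\lesssim\frac1T .$$

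Since $|[G_n,G_m]|\le q(G_n)+q(G_m)+q(G_n-G_m)$, it follows that $|q(Y(\varphi))|\lesssim1/T$.

Thus, for a large fixed $K$ and a constant $c_0\ge1$, the pair $\bar P$ and any two pairs $Y(\varphi)$ satisfy (5) and (6) with $\delta=c_0/T$.

**Localization in frequency.** Take an even function $\chi\in C^\infty(\mathbb R)$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. On $[-\pi,\pi]$ put

$$m_0=1-\chi,\qquad m_j(\xi)=\chi(2^{j-1}\xi)-\chi(2^j\xi)\quad(j\ge1).$$

Let $\Pi_j$ be the convolution on $\mathbb Z$ with Fourier multiplier $m_j$. Its kernel is real. The Bernstein inequalities [14] hold uniformly in $j$:

$$\|\Pi_jh\|\lesssim\|h\|,\qquad\|\Delta\Pi_jh\|\asymp2^{-j}\|\Pi_jh\|. \tag{17}$$

We recall the reason. Suppose that a smooth periodic multiplier is supported in $|\xi|\lesssim2^{-j}$ and that its derivatives of orders $i=0,1,2$ are $O(2^{ij})$. Then its kernel is $O(2^{-j}\min\{1,4^j/n^2\})$, and so has bounded $\ell^1$ norm. The function $\tilde m_j=m_{j-1}+m_j+m_{j+1}$, with $m_{-1}=0$, equals $1$ on the support of $m_j$. Applying the kernel bound to $m_j$ and to $(2^j(e^{-i\xi}-1))^{\pm1}\tilde m_j$ gives (17). The same bound shows that the multiplier $\chi(2^j\xi)$ sends $\Delta f$ to a sequence of norm $O(2^{-j}\|f\|)$. Hence $g=\sum_j\Pi_jg$ in $\ell^1$.

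Put $v_j=\|\Pi_jg\|$, and fix a rational $\varepsilon\in(0,\frac13)$. We claim that, for all large $T$,

$$2^jv_j^2\le T^{-1+1/k+2\varepsilon}\qquad\text{whenever }2^j\ge T^{1/3}. \tag{18}$$

Suppose that (18) fails for some $l=2^j\ge T^{1/3}$. By (17), $lv_j\lesssim\|f\|\lesssim1$. Hence $v_j\gtrsim lv_j^2\ge T^{-1+2\varepsilon}$, so errors of order $1/T$ are $o(v_j)$.

Some coordinate of $\Pi_jg$ has $\ell^1$ norm at least $v_j/d$. Let $\sigma_n$ be the signs of this coordinate, and put $b=\sum\sigma_n(\Pi_jg)_n$. Then $v_j/d\le|b|\le v_j$. For a small constant $c_1>0$, define

$$Y_0=c_1\sum_n\sigma_n\big(\Pi_j(wG)\big)_n,\qquad Y_1=c_1l\sum_n\sigma_n\big(\Delta\Pi_j(wG)\big)_n .$$

The kernels of $\Pi_j$ and $l\Delta\Pi_j$ have bounded $\ell^1$ norms. So $c_1$ can be chosen, independently of $T$ and $j$, to make both pairs of the form $Y(\varphi)$ with $|\varphi_n|\le1$. By (16) and (17), their components satisfy

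$$|X_0|\lesssim lv_j,\qquad U_0=c_1b+O(1/T),\qquad X_1=c_1lb,\qquad|U_1|\lesssim v_j .$$

In particular, $\langle U_0,X_1\rangle\gtrsim lv_j^2$.

Take $v=c_2v_j$ and $a=lv$, with a small constant $c_2>0$. Then (7) and $a\le K$ hold for some $K$ independent of $T$ and $j$. The other two conditions in (8) hold for large $T$, because $l\ge T^{1/3}$ and (18) fails. We have built a $(K,\varepsilon)$-rotation at level $c_0/T$. For large $T$ this contradicts Theorem 1, and (18) follows.

**Improvement of the exponent.** For $k=2$, estimate (13) is contained in (12). Let $k\ge3$, and suppose that $R_T\lesssim T^{-\theta}$ for some $\theta\in[\frac12,\theta_k)$. By (16) and (17),

$$v_j\lesssim2^j\|\Delta g\|\lesssim2^jT^{-\theta-1/2}.$$

Put $\Lambda=T^{(2\theta+1/k)/3}\ge T^{1/3}$. Use the last bound for $2^j\le\Lambda$, and (18) for $2^j>\Lambda$. Then

$$\|g\|\le\sum_jv_j\lesssim\Lambda T^{-\theta-\frac12}+\Lambda^{-\frac12}T^{-\frac12+\frac1{2k}+\varepsilon}\lesssim T^{-\frac{\theta+2\theta_k}3+\varepsilon}.$$

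By (16) and the monotonicity of $(R_n)$, the exponent $\theta$ may be replaced by any number below $(\theta+2\theta_k)/3$. Starting from $\theta=\frac12$ and repeating this step finitely many times proves (13). This establishes our main result.

**Theorem 2.** *Assume (A1)–(A3), and let $\lambda\in(0,1/L)$ and $x_0\in C$. Then algorithm (2) satisfies*

$$r_N+\sqrt{W_N}+\operatorname{dist}\big(0,Ax_N+N_C(x_N)\big)=O(N^{-\theta})\qquad\text{for every }\theta<\frac34-\frac1{2k},$$

*where $W_N$ is formed with the operator $\lambda A$. If $A$ is of class $C^\infty$, this holds for every $\theta<\frac34$.*

**Remark 1.** If $C$ is also bounded, then $\max_{y\in C}\langle Ax_N,x_N-y\rangle$ is at most $\operatorname{diam}C$ times the distance in Theorem 2. The gap of the last iterate therefore has the same rate.

**Remark 2.** The exponent does not depend on the dimension or on the degrees of the constraints. The constant depends on the problem, and the proof does not make it explicit. Thus there is no conflict with the lower bound of [4].

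Recall that a map is *averaged* if it has the form $(1-\gamma)I+\gamma\Psi$, where $\Psi$ is nonexpansive and $\gamma\in(0,1)$.

**Theorem 3.** *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be averaged and $k$-tame at one of its fixed points, for an integer $k\ge2$. Then the iterates $x_{n+1}=\Phi x_n$ satisfy $|x_{N+1}-x_N|=O(N^{-\theta})$ for every $\theta<\frac34-\frac1{2k}$.*

*Proof.* Place that fixed point at $0$, and put $M=I-\Phi$. Lemma 1 with $C=\mathbb R^d$ shows that $M$ satisfies the assumptions of Theorem 1. Here $u_n=p_{n+1}$ and $e_n=p_{n+1}-p_n$. Since $\Phi$ is averaged, there is $c>0$ such that [18]

$$|x_n|^2+c|p_n|^2\le|x_{n-1}|^2,\qquad|p_{n+1}|^2+c|e_n|^2\le|p_n|^2 .$$

Hence (12) holds with $R_n=|p_n|$, and (13) applies. □

**Remark 3.** Locally Lipschitz maps that are $k$-tame at every point form a class closed under sums and compositions. This class contains the resolvents of $C^k$ monotone operators on $\mathbb R^d$ and of definable maximal monotone operators. Theorem 3 therefore covers the proximal point, forward-backward and Douglas–Rachford iterations built from such data, whenever the iteration map is averaged and has a fixed point.

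## 5. Optimality of the exponent

Identify $\mathbb R^4$ with $\mathbb C\times\mathbb R\times\mathbb R$, and consider the polytope

$$C=\{(\zeta,b,s):\ |\operatorname{Re}\zeta|\le b,\ \ |\operatorname{Im}\zeta|\le b,\ \ b\le1,\ \ |s|\le1\}.$$

For a sequence of small numbers $a$, we shall make $\zeta$ rotate at a radius of at least order $a$, with frequency of order $a^2$, for about $a^{-4}$ steps.

**Theorem 4.** *Let $L>0$ and $\lambda\in(0,1/L)$, and let $(\varepsilon_N)$ be positive numbers tending to $0$. There are a point $x_0\in C$ and a $C^\infty$ operator $A:\mathbb R^4\to\mathbb R^4$, monotone and $L$-Lipschitz on this polytope and with $A0=0$, such that algorithm (2) satisfies*

$$r_N>\varepsilon_NN^{-3/4}\quad\text{for infinitely many }N .$$

*Proof.* By rescaling, and then decreasing $L$, we may assume that $\lambda=1$ and $L\le1/100$.

**Building blocks.** Put

$$B(\zeta,b,s)=\big(0,\ 4(1-s^2)b^3,\ 2sb^4\big).$$

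For $h=(h_\zeta,h_b,h_s)$ we have $\langle B'h,h\rangle=12(1-s^2)b^2h_b^2+2b^4h_s^2$. So $B$ is monotone on $C$.

Given $\sigma\in(0,1)$, choose three $C^\infty$ functions of $s$.

- The function $\omega$ equals $0$ for $s\le\sigma/3$ and $1$ for $s\ge\sigma/2$.
- The function $\rho$ is the square of a $C^\infty$ function that is supported in $[\sigma/4,2\sigma/3]$ and equals $1$ on $[\sigma/3,\sigma/2]$.
- The function $g$ is convex, vanishes exactly on $(-\infty,\sigma/5]$, and satisfies $\rho'^2+\omega'^2\le\rho\sqrt{g'}$.

The last inequality is achieved by multiplying $g$ by a large constant. Indeed, $\rho'^2+\omega'^2\lesssim\rho$, and $g'$ has a positive minimum on the support of $\rho$.

For $a\in(0,1]$ put

$$E(\zeta,b,s)=\big(a^2(\rho+i\omega)\zeta,\ \ -a^3g,\ \ a^3bg'+a^4g\big).$$

On $C$ we have $b\ge0$, $|\zeta|\le\sqrt2\,b$ and $a^4g'+2b^4\ge2a^2b^2\sqrt{g'}$. The mixed terms in $h_bh_s$ cancel, so

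$$\langle(B+E)'h,h\rangle\ge a^2\Big(\rho|h_\zeta|^2-\sqrt2\,b\,(\rho\sqrt{g'})^{1/2}|h_\zeta||h_s|+2b^2\sqrt{g'}\,h_s^2\Big)\ge0 .$$

Thus $B+E$ is monotone on $C$.

We shall choose blocks $E_l$, with parameters $\sigma_l,a_l$ and functions $\omega_l,\rho_l,g_l$, and put

$$A^{(j)}=\mu\Big(B+\sum_{l=1}^j2^{-l}E_l\Big),\qquad j=0,1,\dots,\infty .$$

We always take $a_l$ so small that $E_l$ has $C^l$ norm at most $1$ on the ball of radius $l+2$. Then every $A^{(j)}$ is $C^\infty$, is monotone on $C$, and vanishes at $0$. Fix $\mu\in(0,1/256]$ so small that all such operators are $L$-Lipschitz on $C$. The first two components of $A^{(j)}$ have the form

$$m(s)\zeta\qquad\text{and}\qquad4\mu(1-s^2)b^3-\Gamma(s),\qquad\text{where }\Gamma=\mu\sum_{l\le j}2^{-l}a_l^3g_l .$$

On $[-1,1]$ we have $|m|\le L$ and $0\le\Gamma\le L$, and $\Gamma$ is $L$-Lipschitz.

**Trajectories of the finite sums.** Run (2) for $A=A^{(j)}$, $j<\infty$, from $x_0=(\frac18,\frac18,\frac18)$. Write $x_n=(\zeta_n,b_n,s_n)$ and $y_n=(\zeta_n',b_n',s_n')$.

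By (3), $|x_n|\le\frac14$, so all points being projected have norm at most $\frac12$. On these points, $P_C$ agrees with the projection onto the cone $\{|\operatorname{Re}\zeta|\le b,\ |\operatorname{Im}\zeta|\le b\}$. A normal vector $\nu$ to this cone at $(\zeta,b,s)$ satisfies

$$\nu_s=0,\qquad\nu_b\le-|\nu_\zeta|,\qquad\langle\nu_\zeta,\zeta\rangle=-\nu_bb\ge|\nu_\zeta||\zeta|/\sqrt2. \tag{19}$$

So the projection keeps $s$, does not decrease $b$, and does not increase $|\zeta|$. If it moves a point, the image satisfies $|\zeta|\ge b$.

For $s\ge0$, the third component of $A$ lies in $[0,Ls]$ on $C$. Hence $0<s_n'\le s_n$ and $0<s_{n+1}\le s_n$. Next we show that

$$b_{n+1}\ge b_n-b_n^3+\tfrac12\Gamma(s_n'). \tag{20}$$

Put $H=\max\{b_n,\Gamma(s_n)\}$. Comparing $Ax_n$ with $A(0,0,s_n)$ gives

$$r_n\le|Ax_n|\le2Lb_n+2\Gamma(s_n)\le3H .$$

So $b_n'\le4H$, and $b_{n+1}\ge b_n-H^3+\Gamma(s_n')$. If $H=b_n$, this proves (20). Otherwise $H=\Gamma(s_n)\le L$, and $\Gamma(s_n')\ge H-3LH\ge2H^3$, which again proves (20).

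It follows that $b_n>0$ for all $n$. Also $\zeta_n\ne0$ for all $n$. Indeed, $|\zeta_n'|\le2|\zeta_n|$, so $|\zeta_n-m(s_n')\zeta_n'|\ge|\zeta_n|/2$, and therefore $|\zeta_{n+1}|\ge\min\{|\zeta_n|/2,\ b_{n+1}\}$.

Convexity gives $sg_l'(s)\ge g_l(s)$. Hence, on $C$,

$$\langle Ax,x\rangle\ge\mu\Big(2b^4+\sum_{l\le j}2^{-l}a_l^4\,s\,g_l(s)\Big).$$

By (3) with $p=0$, both $\sum\langle Ay_n,y_n\rangle$ and $\sum r_n^2$ are finite. Thus $\sum b_n'^4<\infty$, and

$$x_n\to z=(0,0,\sigma),\qquad\text{where }0\le\sigma\le\sigma_l/5\text{ for all }l\le j .$$

Moreover, $\sigma>0$. Otherwise all the $g_l$ would eventually vanish near $s_n'$. Then $s_{n+1}\ge s_n(1-2\mu b_n'^4)$ for large $n$, and this forces a positive limit.

**Adding a block.** Take $\sigma_{j+1}=\sigma$ and $a_{j+1}=a$, and fix $n_1\ge1$. We claim that, for all sufficiently small $a$, the trajectory of $A^{(j+1)}$ satisfies

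$$r_n>\varepsilon_nn^{-3/4}\quad\text{for some }n\ge n_1. \tag{21}$$

In the proof of this claim, constants may depend on $j$ but not on $a$. The symbols $m$, $\Gamma$ and $x_n$ now refer to $A^{(j+1)}$.

On the interval $I=[0.8\sigma,1.2\sigma]$, all the $\rho_l$ vanish, and so do the $\omega_l$ with $l\le j$. Hence, for $s\in I$ and some constant $\kappa>0$,

$$m(s)=i\Omega,\qquad\Omega=\mu2^{-j-1}a^2,\qquad\Gamma(s)\ge16(\kappa a)^3 .$$

Choose $n_0\ge n_1$ such that the $n_0$-th iterate of $A^{(j)}$ is at distance less than $\sigma/40$ from $z$. By continuity, for small $a$ we have $|x_{n_0}-z|<\sigma/40$, $b_{n_0}\ge\kappa a$ and $|\zeta_{n_0}|\ge\kappa a$.

Define $z_a=(0,\bar b,\sigma)$ by $4\mu(1-\sigma^2)\bar b^3=\Gamma(\sigma)$. The earlier blocks vanish at $z_a$. So $\bar b\asymp a$ and $|A^{(j+1)}z_a|\lesssim a^4$. By (3) and monotonicity,

$$|x_{n+1}-z_a|^2\le|x_n-z_a|^2+O(a^4).$$

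Hence there is an integer $N\asymp a^{-4}$ such that $|x_n-z_a|\le\sigma/10$ for $n_0\le n\le N$. For these $n$ we have $r_n\le L\sigma/10+O(a^4)$, and so $s_n,s_n'\in I$.

For the same $n$, induction gives $b_n\ge\kappa a$. Indeed, (20) yields $b_{n+1}\ge b_n$ if $b_n\le2\kappa a$, and $b_{n+1}\ge b_n/2$ in every case. Since $|\zeta_n-i\Omega\zeta_n'|\ge|\zeta_n|-\Omega r_n$, we also have

$$|\zeta_{n+1}|\ge\min\{\kappa a,\ |\zeta_n|-\Omega r_n\},\qquad n_0\le n<N .$$

Suppose that (21) fails for arbitrarily small $a$. Along these values,

$$\Omega\sum_{n_0\le n<N}r_n=o(a^2N^{1/4})=o(a),$$

so $|\zeta_N|\ge\kappa a/2$ when $a$ is small.

By the definition of $y_N$, some normal vector $\nu$ at $y_N$ satisfies

$$(1-i\Omega)(\zeta_N-\zeta_N')=i\Omega\zeta_N'+\nu_\zeta .$$

By (19), the right side has modulus at least $\Omega|\zeta_N'|/\sqrt2$. Thus $r_N\ge\Omega|\zeta_N'|/2$. Since $|\zeta_N|\le|\zeta_N'|+r_N$, it follows that

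$$r_N\ge\Omega|\zeta_N|/3\gtrsim a^3\asymp N^{-3/4}.$$

For small $a$ this exceeds $\varepsilon_NN^{-3/4}$, a contradiction. The claim is proved.

**The limit operator.** Apply the claim successively, obtaining indices $N_1<N_2<\cdots$ at which (21) holds for $A^{(1)},A^{(2)},\dots$ respectively. For fixed $n$, the residual $r_n$ depends continuously on the operator in the uniform norm on $C$. So the strict inequality at $N_j$ survives all perturbations of $A^{(j)}$ of norm less than some $\eta_j>0$. At stage $l$, require also that $\sup_C|E_l|<\min_{j<l}\eta_j$. Then $A=A^{(\infty)}$ satisfies all these inequalities. □

The exponent in Theorem 2 is also exact for $k=2$.

**Theorem 5.** *Let $L$, $\lambda$ and $(\varepsilon_N)$ be as in Theorem 4, and let $C=\mathbb R^2$. There are a point $x_0$ and a monotone $L$-Lipschitz operator $A$ of class $C^2$, with $A0=0$, such that $r_N>\varepsilon_NN^{-1/2}$ for infinitely many $N$.*

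*Proof.* Again take $\lambda=1$ and $L\le1/100$, and identify $\mathbb R^2$ with $\mathbb C$. Choose nondecreasing $C^\infty$ functions $\beta$ and $\varrho$ on $[0,\infty)$ as follows. The function $\beta$ equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. The function $\varrho$ equals $0$ on $[0,\frac12]$, is constant on $[3,\infty)$, and satisfies $4\varrho\varrho'\ge t^3\beta'^2$. Put

$$\Psi(x)=\big(\varrho(|x|)/|x|+i\beta(|x|)\big)x .$$

In the polar frame at $|x|=t$, the symmetric part of $\Psi'$ has diagonal entries $\varrho'$ and $\varrho/t$, and off-diagonal entry $t\beta'/2$. So $\Psi$ is monotone. Its first and second derivatives are bounded.

For $t_0=1$ and $0<t_j\le t_{j-1}/100$, put

$$Ax=\mu\sum_{j\ge1}2^{-j}t_j^2\,\Psi(x/t_j)=m(x)x .$$

For small $\mu>0$, this operator is $C^2$, monotone and $L$-Lipschitz. Its only zero is $0$. Starting from $x_0=1$, the numbers $|x_n|$ decrease to $0$, and $|x_{n+1}|\ge0.9|x_n|$.

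For $t_{j-1}/20\le|x|\le t_{j-1}/2$, the terms with index less than $j$ vanish, and

$$0\le\operatorname{Re}m\lesssim t_j^2/t_{j-1},\qquad\mu2^{-j}t_j\le\operatorname{Im}m\le t_j .$$

While $t_{j-1}/16\le|x_n|\le t_{j-1}/4$, we therefore have

$$|x_{n+1}|/|x_n|=|1-m(y_n)+m(y_n)m(x_n)|\ge1-O(t_j^2/t_{j-1}).$$

So the last index $N_j$ in this annulus satisfies $N_j\gtrsim t_{j-1}/t_j^2$. The constants here do not depend on the sequence $(t_j)$. Consequently

$$r_{N_j}\ge\mu2^{-j}t_jt_{j-1}/16\ge\kappa_jN_j^{-1/2},$$

where $\kappa_j>0$ depends only on $\mu$, $j$ and $t_{j-1}$. It remains to choose each $t_j$ so small that the lower bound on $N_j$ forces $\varepsilon_{N_j}<\kappa_j$. □

**Remark 4.** The operator in Theorem 4 is only required to be monotone on $C$, as in (A2) and in [7]. We do not claim that $3/4$ is optimal in narrower classes, such as unconstrained problems, or for the particular methods in Remark 3.

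## 6. Conclusions

For fixed solvable finite-dimensional variational inequalities with a tame feasible set and a $C^\infty$ operator that is monotone and Lipschitz on that set, the last-iterate exponent of the constant-step extragradient algorithm is exactly $3/4$. Every smaller exponent holds for every such problem, and no larger one does. The descent property supplies the control of second differences on which the upper bound rests.

For $C^k$ operators, every exponent below $\frac34-\frac1{2k}$ is valid, and this threshold is exact for $k=2$. The same upper bound holds for averaged iterations built from $C^k$ maps and locally Lipschitz definable maps.

Two questions are not settled here: the exact exponent for $3\le k<\infty$, and whether the endpoint estimate $O(N^{-3/4})$ holds for $C^\infty$ operators.
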